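# Local minima of the quantization error for Gaussian distributions: entropy, radius and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the quality of *all* local minima of the quadratic quantization error (the $k$-means objective), uniformly in the number $N$ of points, for a distribution with unbounded support in $\mathbb R^d$, $d\ge2$. The distribution is a nondegenerate Gaussian or, more generally, a bounded perturbation of a strongly log-concave law, the log-densities having bounded Hessians. In every dimension, each local minimum has entropy within an additive constant of Shannon's lower bound for its distortion, has distortion $O(N^{-1/d})$, and has radius of order $\sqrt{\log N}$. In dimensions $2$ and $3$ its distortion is $O(N^{-2/d})$, hence within a constant factor of the global minimum. The constants depend only on the distribution.

## 1 Introduction

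A Centroidal Voronoi Tessellation (CVT) of a probability distribution $\mu$ on $\mathbb R^d$ is given by a *grid* $\Gamma=\{x_1,\dots,x_N\}$ in which every *generator* $x_i$ is the $\mu$-mean of its Voronoi cell $C_i$. Such grids are called *stationary*. They are the fixed points of Lloyd's algorithm and the critical points of the distortion
$$\mathcal G(\Gamma)=\int\min_i|\xi-x_i|^2\,\mu(d\xi).$$
Its minimum over grids of size $N$ is denoted by $e_N^2$. For the distributions considered here, Zador's theorem says that $e_N^2$ is of order $N^{-2/d}$ (see [8]).

Much is known about the convergence of Lloyd's algorithm. Emelianenko, Ju and Rand [4] proved that its limit grids are nondegenerate on bounded convex domains. Pagès and Yu [15] treated unbounded supports under a splitting assumption on the starting grid. Portales, Cazelles and Pauwels [18] proved convergence to a single grid for subanalytic densities with compact convex support.

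These results do not say how good the limit is, a limitation that [15] points out. Stationarity alone cannot answer the question. For $\mathcal N(0,I_d)$, an optimal one-dimensional grid placed on a coordinate axis is stationary, and its distortion exceeds $d-1$ for every $N$. The Appendix of [15] suggests using the Hessian of $\mathcal G$ to tell local minima from saddle points. We ask what a grid that passes this test is worth, and where its points lie when the support is unbounded.

In dimension one, log-concavity gives uniqueness of the stationary grid (Kieffer [12]). In higher dimension there are many local minima; see [6] for a numerical study. The estimates on cells in [3, 7, 9] and on the radius in [10, 14] concern global minimizers. They use comparisons in which a generator is deleted and reinserted elsewhere, which a local minimum need not survive. The constant-factor guarantee of Kanungo et al. [11] for local search relies on the same move. For the variant with cells of equal mass, Mérigot, Santambrogio and Sarrazin [13] obtained error bounds under a separation assumption. I know of no published analogue of the results below for arbitrary local minima.

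The proofs use only the first and second variations. Stationarity expresses the equilibrium of a stress field, whose pressure is essentially the squared size of the cells. Nonnegativity of the Hessian limits the anisotropy of this stress. A nearly isotropic stress in equilibrium cannot have very low pressure on a large set, and its pressure must increase in the tails of $\mu$. This limits the number of small cells.

Several tools are borrowed. The Hessian formula goes back to Pollard [17]. Monotonicity formulas, hole filling, smoothing at a variable scale and the Legendre–Hadamard condition are classical in the calculus of variations. Divergence-free positive tensors were studied by Serre [19]. Lemma 2.4 below is in the spirit of Fabes and Stroock [5] for small exponents, and of Astala's theorem [1] in the plane. Its proof uses a Bellman function along the heat flow, as in [16].

The paper is organized as follows. Section 2 states the main theorem and establishes the local estimates. Section 3 treats the tails and completes the proof. The Appendix contains the second variation and an integral inequality.

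**Notations.**

- $m_i=\mu(C_i)$, and $\delta_i=\delta(x_i)=\frac12\min_{j\ne i}|x_i-x_j|$. Thus $B(x_i,\delta_i)\subset C_i$. Balls are open and $B_t=B(0,t)$.
- $x(\xi)$ is the generator nearest to $\xi$, $y=\xi-x(\xi)$ and $D=|y|$. The function $D$ is $1$-Lipschitz.
- On the common facet $F_{ij}$ of $C_i$ and $C_j$ we write $\xi-x_i=\tau+hn$ and $\xi-x_j=\tau-hn$. Here $n$ is the outer unit normal of $C_i$, $2h=|x_i-x_j|$ and $\tau\perp n$.
- $A:B$ and $|A|$ denote the Hilbert–Schmidt product and norm.
- Positive constants $c,C$ depend only on $\mu$ and on any displayed subscripts. They never depend on $\Gamma$ or $N$.

## 2 Analysis of stable grids with unbounded inputs

### 2.1 The main result

**Assumption (H).** *The dimension is $d\ge2$, and $\mu$ has density $f=e^{-W}$ with $W=W_0+W_1$. Both functions are $C^2$ with bounded Hessians, $W_0$ is strongly convex and $W_1$ is bounded.*

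Then $\nabla W_1$ is bounded too. Every nondegenerate Gaussian satisfies (H). So does every finite Gaussian mixture with a common nondegenerate covariance. Indeed its potential is a quadratic form plus a Lipschitz function with bounded Hessian, and mollifying that function at a large scale gives $W_0$.

**Definition.** A grid of $N\ge2$ distinct points is *stable* if $\int_{C_i}yf=0$ for every $i$ and if, for all $v_1,\dots,v_N\in\mathbb R^d$,
$$\sum_i m_i|v_i|^2\ \ge\ \sum_{i<j}\int_{F_{ij}}\frac{\big((\xi-x_i)\cdot v_i-(\xi-x_j)\cdot v_j\big)^2}{2h}\,f.\tag{1}$$

Every local minimizer of $\mathcal G$ on $(\mathbb R^d)^N$ is stable (Lemma 4.1).

**Theorem 2.1.** *Assume (H). Every stable grid $\Gamma$ of size $N$, with distortion $G=\mathcal G(\Gamma)$, satisfies the following.*

*(a) Entropy:* $\displaystyle H(\Gamma):=-\sum_i m_i\log m_i\le\frac d2\log\frac1G+C$.

*(b) Rate in every dimension:* $G\le CN^{-1/d}$.

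*(c) Radius:* $\min_i f(x_i)\ge c\,G^{d+2}$, *and* $c\log N-C\le\max_i|x_i|^2\le C\log N$. *If $\mu=\mathcal N(0,I_d)$, then*
$$\max_i|x_i|^2\le4\Big(1+\frac2d\Big)\log N+C.$$

*(d) Optimal rate: if $d\in\{2,3\}$, then $G\le CN^{-2/d}$, and hence $G\le Ce_N^2$.*

**Remarks.**

- Shannon's lower bound states that every grid satisfies
$$\log N\ge H(\Gamma)\ge\int Wf-\frac d2\log\frac{2\pi eG}{d}.\tag{2}$$
So (a) is optimal up to the constant. After entropy coding, a local minimum wastes a bounded number of bits, in any dimension.
- For $\mathcal N(0,I_d)$, the squared radius of optimal grids is equivalent to $2(1+2/d)\log N$ [10, 14]. By (c), enlarging that ball by a factor $\sqrt2+o(1)$ captures every local minimum. This gives a safe radius for the bounded variant of Lloyd's algorithm proposed in [15].
- The collinear grids of the Introduction violate (a), (b), (d) and the first inequality of (c). So (1) cannot be dropped.

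From now on (H) holds and all grids are stable. Set
$$r(z)=\frac1{\max(1,|\nabla W(z)|)},\qquad \mathcal E(z,t)=t^{-d-2}\int_{B(z,t)}D^2,\qquad \mathcal E(z)=\mathcal E(z,r(z)).$$
The function $1/r$ is Lipschitz and comparable to $1+|z|$. On $B(z,Lr(z))$, both $f$ and $r$ vary by at most a factor $C_L$. Since $D$ is Lipschitz, $\mathcal E(x,t)\le C$ for $x\in\Gamma$, and
$$\min\Big(1,\ t^{-1}\sup_{B(z,t)}D\Big)^{d+2}\le C\,\mathcal E(z,t).\tag{3}$$

Integrating $\operatorname{div}(fD^2u)$ and using stationarity gives the *equilibrium identity*
$$\int\Big[D^2(\operatorname{div}u-u\cdot\nabla W)+2y\cdot\big(u(\xi)-u(x(\xi))\big)\Big]f=0\tag{4}$$
for every Lipschitz vector field $u$. Throughout, the Gaussian decay of $f$ justifies the divergence theorem on unbounded sets.

### 2.2 Shape and size of the cells

**Lemma 2.1.** *Let $\ell_i=\min(\delta_i,r(x_i))$. Then*
$$\int_{C_i}|y|^2f\le Cm_i\ell_i^2,\qquad m_i\le Cf(x_i)\ell_i^d.$$
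*There is a constant $K$ such that $C_i\subset B(x_i,K\delta_i)$ whenever $K\delta_i<r(x_i)$.*

**Proof.** Let $\mathbb E$ denote the mean under $\mu$ conditioned on $C_i$. By (H), $y\cdot(\nabla W(\xi)-\nabla W(x_i))\ge c|y|^2-C$. Since $\mathbb Ey=0$, the divergence theorem gives
$$0\le\frac1{m_i}\int_{\partial C_i}hf=d-\mathbb E[y\cdot\nabla W]\le C-c\,\mathbb E|y|^2 .$$
In particular $\mathbb E|y|^2\le C$. Moving $x_i$ alone in (1), along each axis in turn, gives $\int_{\partial C_i}|y|^2f/h\le2dm_i$. By Cauchy–Schwarz, $\int_{\partial C_i}|y|f\le Cm_i$.

Apply the divergence theorem to $f|y|\psi a$, where $a$ is a unit vector and $\psi$ is Lipschitz with $|\psi|\le1$. We obtain
$$\big|\mathbb E\big[|y|(\partial_a\psi-\psi\,\partial_aW)\big]\big|\le C.$$
Take first $\psi=1$ and $a$ parallel to $\nabla W(x_i)$. As $\nabla W$ is Lipschitz, this yields $\mathbb E|y|\le Cr(x_i)$ and $\mathbb E[|y||\nabla W|]\le C$.

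Next let $a$ point to the nearest other generator, and let $\psi$ be $y\cdot a/(\Lambda\delta_i)$ truncated to $[-1,1]$. Then
$$\mathbb E\big[|y|\mathbf 1_{\{|y\cdot a|<\Lambda\delta_i\}}\big]\le C\Lambda\delta_i .$$
The variable $y\cdot a$ is centered and at most $\delta_i$. So $\mathbb E|y\cdot a|\le2\delta_i$, and the complementary event has probability at most $2/\Lambda$.

Borell's lemma [2] gives $\mathbb E|y|^2\le C(\mathbb E|y|)^2$ for every log-concave law. Our conditional law is within a bounded factor of a log-concave one, so the inequality holds for it too. For $\Lambda$ large, the complementary event therefore carries at most half of $\mathbb E|y|$. Hence $\mathbb E|y|\le C\ell_i$ and $\mathbb E|y|^2\le C\ell_i^2$. Markov's inequality gives $m_i\le2\mu(B(x_i,C\ell_i))\le Cf(x_i)\ell_i^d$.

Finally, let $\delta_i\le r(x_i)$, and let $\xi\in C_i$ satisfy $|\xi-x_i|\le r(x_i)$. The convex hull of $\xi$ and $B(x_i,\delta_i)$ lies in $C_i$ and has mass at least $cf(x_i)|\xi-x_i|\delta_i^{d-1}$. So $|\xi-x_i|\le C\delta_i$, and the last claim follows by convexity. $\square$

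The next proposition shows that cell sizes cannot change quickly.

**Proposition 2.2.** *There are $\gamma>0$ and constants such that:*

*(a) $\mathcal E(x,t)\le C(\delta(x)/t)^\gamma$ for $x\in\Gamma$ and $t\le r(x)$;*

*(b) $\mathcal E(z,Lt)\le C_L\,\mathcal E(z,t)$ for $z\in\mathbb R^d$, $t\le r(z)$ and $L\ge1$.*

**Proof.** We first show that, for a small $\eta>0$ and every $x\in\Gamma$,
$$\mathcal E(x,t')\le C(t/t')^\gamma\,\mathcal E(x,t)\qquad\text{if }\delta(x)\le t\le t'\le\eta r(x).\tag{5}$$
Take $x=0$, write $\delta=\delta(0)$ and $r=r(0)$, and normalize $f(0)=1$.

*Step 1: a monotonicity formula.* Put
$$P=|\xi|^2-D^2=\max_j(2\xi\cdot x_j-|x_j|^2),\qquad Q=|x(\xi)|^2 .$$
The function $P$ is convex, $0\le P\le|\xi|^2$, $\xi\cdot\nabla P=P+Q$ and $P-Q=2y\cdot x(\xi)$. By stationarity $\int(Q-P)\mathbf 1_{\{Q<t^2\}}f=0$, so
$$R(t):=\int(Q-P)\mathbf 1_{\{P<t^2\}}f=\int(Q-P)\big(\mathbf 1_{\{P<t^2\}}-\mathbf 1_{\{Q<t^2\}}\big)f .$$
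The last integrand is nonnegative. Let
$$w_t=(t^2-P)_+-(t^2-|\xi|^2)_+,\qquad J(t)=t^{-d-2}\int w_tf .$$
Integrating $\operatorname{div}(\xi fw_t)$ gives, for almost every $t$,
$$t^{d+3}J'(t)=-R(t)-\int w_t\,(\xi\cdot\nabla W)\,f.\tag{6}$$
Note that $w_t=D^2$ on $B_t$, and $0\le w_t\le D^2\mathbf 1_{\Omega_t}$ with $\Omega_t=\{P<t^2\}$.

*Step 2: confinement.* Let $b(t)=t^{-1}\sup_{\Omega_t}|\xi|$. Since $|x_j|\ge2\delta$ for $x_j\ne0$, the set $\Omega_\delta$ lies in the cell of $0$ dilated by $5/4$. Lemma 2.1 thus gives $b(\delta)+J(\delta)\le C$. By convexity $\Omega_t\subset\Omega_{t'}\subset(t'/t)^2\Omega_t$ for $t\le t'$, so $b$ is continuous.

If $\xi\in\Omega_t$, then $P\le t^2/2$ on $\frac12\operatorname{conv}(\xi,B_t)$, a set of volume at least $c|\xi|t^{d-1}$. Hence $b(t)\le C(1+J(t))$ as long as $tb(t)\le r$.

On the other hand, while $b\le M$ and $Mt\le r$, (6) gives $J'\le CMJ/r$. Choose $M$ large and then $\eta$ small. By continuity, $b\le M$ on $[\delta,\eta r]$. On this interval $j(t)=e^{-CMt/r}J(t)$ satisfies
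$$-j'(t)\ge cR(t)t^{-d-3},\qquad c\,\mathcal E(0,t)\le j(t)\le C\,\mathcal E(0,Mt).$$

*Step 3: decay.* For $x_i\neq0$ we have $\delta_i\le|x_i|/2$. On the half of $B(x_i,\delta_i)$ where $y\cdot x_i>0$, it follows that $Q<P\le2Q$. Integrating the contribution of these half-balls to $R$ gives, for $\delta\le t_1\le t_2\le\eta r$,
$$j(t_1)-j(t_2)\ge c\sum_{t_1\le|x_i|\le t_2/2}(\delta_i/|x_i|)^{d+2}.$$

Take $t=\Lambda t_1$ and $t_2=4Mt$. A cell meeting $B_{Mt}$ has $|x_i|\le2Mt$ and $\delta_i\le Mt$. By Lemma 2.1,
$$j(t)\le Ct^{-d-2}\sum_{|x_i|\le2Mt}\delta_i^{d+2}.$$
The terms with $|x_i|<t_1$ sum to at most $C\int_{B_{2t_1}}D^2\le Ct_1^{d+2}j(t_1)$. Therefore
$$j(t_2)\le j(t)\le C\Lambda^{-d-2}j(t_1)+C\big(j(t_1)-j(t_2)\big),$$
with $C$ independent of $\Lambda$. For $\Lambda$ large this reads $j(t_2)\le\frac{C+1/2}{C+1}\,j(t_1)$.

So $j$ decays like a power. To get (5), start the decay at $t/M$ if $t\ge M\delta$. Otherwise start at $\delta$ and use $\mathcal E(0,t)\ge c$.

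*Step 4: conclusion.* Let $t\le cr(z)$ with $c$ small. If $\sup_{B(z,t)}D\ge t/10$, then (3) and the Lipschitz property give $\mathcal E(z,2t)\le C(1+\mathcal E(z,t))\le C\mathcal E(z,t)$.

Otherwise some generator $x\in B(z,t/10)$ has $\delta(x)\le t/10$. Then (5) compares $B(x,3t)\supset B(z,2t)$ with $B(x,t/2)\subset B(z,t)$, with the same conclusion.

Chains of overlapping balls of radius $c_Lt$ now give (b). Claim (a) follows from (5), (b) and $\mathcal E(x,\cdot)\le C$. $\square$

### 2.3 The mean shape of small cells

For a symmetric matrix $s$ of trace one, put $A(s)=\frac{2d}{d+2}(s-\frac1dI)$, so that $I+2s=\frac{d+2}d(I+A(s))$. Let $\mathcal K$ be the compact convex set of such $s$ satisfying
$$s\ge\frac2{4d+1}\,I\qquad\text{and, if }d\le3,\qquad|A(s)|^2\le\frac18 .$$

**Lemma 2.3.** *Consider stable grids $\Gamma_k$, points $z_k$ and radii $t_k\le r(z_k)$, with $t_k\to0$ and $\mathcal E(z_k,t_k)\to0$. Use coordinates in which $B(z_k,t_k)=B_1$. Then the diameters of the cells meeting any fixed ball tend to $0$.*

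*Along a subsequence, $\nabla W$ tends locally uniformly to a constant vector $\omega$ with $|\omega|\le1$, and $y\otimes y\,d\xi\big/\int_{B_1}D^2$ tends vaguely to $s\,d\nu$. Here $\nu$ is a Radon measure of full support, $\nu(B_1)\le1$, and $s\in\mathcal K$ $\nu$-almost everywhere. For every $u\in C_c^1$,*
$$\int e^{-\omega\cdot\xi}\,(\operatorname{div}u-u\cdot\omega+2s:\nabla u)\,d\nu=0.\tag{7}$$

**Proof.** By Proposition 2.2(b) and (3), $D\to0$ locally uniformly. So the $\delta_i$ tend to $0$ locally, and Lemma 2.1 gives $|y|\le K\delta_i\le Kh$ on the facets. The rescaled Hessian of $W$ is $O(t_k^2)$. Proposition 2.2(b) gives compactness of the measures and full support of the limit, and (4) gives (7).

It remains to show that $s\in\mathcal K$. Since $\mathcal K$ is closed and convex, it suffices to prove this for the averages $\int\varphi^2s\,d\nu$, where $\varphi\in C_c^\infty$ and $\int\varphi^2d\nu=1$. We denote such an average by $s$ again.

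*Step 1: an identity on the facets.* Give the facets the measure $2h|y|^2/\int_{B_1}D^2$ times surface area. These measures are locally bounded, because $\int_{\partial C_i}h|y|^2=(d+2)\int_{C_i}|y|^2$. Take a vague limit of their images under $\xi\mapsto(\xi,n,h/|y|,\tau/|y|)$, and keep the names $h,\tau$ for the last two variables. Let $\langle\cdot\rangle$ denote integration against $\varphi^2$ times this limit.

Apply the divergence theorem to $(y\cdot a)(y\cdot b)^2a$ in each cell, multiply by $\varphi^2(x_i)$ and sum. As $|y|\le Kh$, replacing $\varphi^2(x_i)$ by $\varphi^2(\xi)$ costs $o(1)$. With $T=n\otimes\tau+\tau\otimes n$, the limit is
$$|a|^2\,b\cdot sb+2(a\cdot b)(a\cdot sb)=\big\langle(a\cdot Tb)^2\big\rangle+\big\langle(b\cdot n)^2\big(h^2(a\cdot n)^2-(a\cdot\tau)^2\big)\big\rangle.\tag{8}$$

*Step 2: the last term of (8) is nonnegative.* Take $v_i=g(x_i)a$ in (1), with $g\in C_c^\infty$, and substitute
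$$m_i|a|^2=\int_{\partial C_i}(y\cdot a)(n\cdot a)f+\int_{C_i}(y\cdot a)\,a\cdot\big(\nabla W-\nabla W(x_i)\big)f .$$
The last integral is $O(t_k^2)\int_{C_i}D^2f$. Collecting the terms on each facet gives
$$\sum_{i<j}\frac{(g(x_i)-g(x_j))^2}{2h}\int_{F_{ij}}\big(h^2(a\cdot n)^2-(a\cdot\tau)^2\big)f\ \ge\ -o(1)f(0)\int_{B_1}D^2 .$$
Here $(g(x_i)-g(x_j))^2=4h^2((n\cdot\nabla g)^2+o(1))$. Pass to the limit with $g=\lambda^{-1}e^{\omega\cdot\xi/2}\varphi\cos(\lambda b\cdot\xi)$, and with the sine in place of the cosine. Add the two inequalities and let $\lambda\to\infty$.

*Step 3: the smallest eigenvalue.* Work in an eigenbasis $(\mathbf e_k)$ of $s$, with $s_1\ge\dots\ge s_d$. For $k<l$, (8) and Step 2 give
$$\langle T_{kl}^2\rangle\le s_l,\qquad\langle T_{ll}^2\rangle\le3s_l,\qquad s_k-s_l=\langle\tau_k^2n_l^2-\tau_l^2n_k^2\rangle.\tag{9}$$
Moreover
$$\sum_{k<d}T_{kd}^2+\tfrac12T_{dd}^2=|\tau|^2n_d^2+\tau_d^2-2n_d^2\tau_d^2\ \ge\ |\tau|^2n_d^2-\tau_d^2 .$$
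Summing the equality in (9) with $l=d$ yields $1-ds_d\le(d+\frac12)s_d$. Thus $s_d\ge2/(4d+1)$.

*Step 4: dimensions 2 and 3.* The integrand of the equality in (9) is $T_{kl}(\tau_kn_l-\tau_ln_k)$. Cauchy–Schwarz and Lagrange's identity give
$$\sum_{k<l}\frac{(s_k-s_l)^2}{s_l}\le\langle|\tau|^2\rangle.\tag{10}$$
Note that $\operatorname{tr}T=0$ and $|T|^2=2|\tau|^2$.

Let $d=2$. Using (8) in the eigenbasis and in its rotation by $45^\circ$ gives $\langle|\tau|^2\rangle\le s_2+\frac12\le1$. So $(s_1-s_2)^2\le s_2$, which forces $s_1-s_2\le\frac12$. Hence $|A(s)|^2=\frac12(s_1-s_2)^2\le\frac18$.

Let $d=3$. Use (8) with $a=\cos\vartheta\,\mathbf e_k\mp\sin\vartheta\,\mathbf e_l$ and $b=\cos\vartheta\,\mathbf e_l\pm\sin\vartheta\,\mathbf e_k$, where $\cos2\vartheta=\sqrt{3/5}$. The mean of $(a\cdot Tb)^2$ over the two signs is $\frac35T_{kl}^2+\frac1{10}(T_{kk}-T_{ll})^2$. Summing over $k<l$,
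$$\tfrac35\langle|\tau|^2\rangle\le1-\sqrt{3/5}\,(s_1-s_3).$$

Put $\alpha=s_1-s_2$, $\beta=s_2-s_3$ and $q=(\alpha^2+\alpha\beta+\beta^2)^{1/2}\le s_1-s_3$. We may assume $q>0$. The weights $(s_k-s_l)^2$ sum to $2q^2$. Since $q^2\ge\alpha(\alpha+\beta)$ and $q^2=(\alpha+\beta/2)^2+3\beta^2/4$, the weighted mean of the $s_l$ satisfies
$$s_3+\frac{\beta\alpha^2}{2q^2}\le\frac13\Big(1-\alpha-\frac\beta2-\frac{3\beta^2}{2(\alpha+\beta)}\Big)\le\frac{1-q}3 .$$
Jensen's inequality in (10) now gives $18q^2\le5(1-q)(1-\sqrt{3/5}\,q)$. This fails for $0.36\le q\le1$. Hence $|A(s)|^2=\frac{24}{25}q^2<\frac18$. $\square$

### 2.4 Counting the generators in a ball

We write a positive definite matrix as $\sigma=p(I+A)$ with $\operatorname{tr}A=0$. Lemma 4.2 provides three objects:

- an exponent $\theta\in(0,d/2]$, **equal to $d/2$ when $d\le3$**;
- a compact convex neighbourhood $\mathcal A$ of $A(\mathcal K)$ among traceless symmetric matrices, on which $I+A\ge cI$;
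- a smooth function $U(\sigma)$, comparable to $p^{-\theta}$ when $A\in\mathcal A$.

They satisfy, for every smooth field $\sigma$ on a flat torus with $A\in\mathcal A$,
$$\int\sum_k\nabla^2U(\sigma)(\partial_k\sigma,\partial_k\sigma)\le C\int p^{-\theta-2}|\operatorname{div}\sigma|^2.\tag{11}$$

**Lemma 2.4.** *Let $\sigma=p(I+A)\in L^1(B_4)$ with $p>0$, $A\in\mathcal A$ and $|\operatorname{div}\sigma|\le p$. Then $\int_{B_1}p^{-\theta}\le C(\int_{B_2}p)^{-\theta}$.*

**Proof.** Normalize $\int_{B_2}p=1$. Testing $\operatorname{div}\sigma$ against $\xi(1-|\xi|^2)_+^l$ gives
$$\int p\,(1-|\xi|^2)_+^{l-1}\,(cl|\xi|^2-d-1)\le0 .$$
For $l$ large, this implies $\int_{B_{3/4}}p\le C\int_{B_{1/2}}p$. The same holds in every ball of radius at most $1$ contained in $B_4$. By iteration, $\int_{B(z,t)}p\ge ct^C$ for $|z|\le2$ and $t\le1$.

Choose smooth cutoffs $\chi,\psi$ with values in $[0,1]$ as follows: $\chi=1$ on $B_{7/4}$ and is supported in $B_2$, while $\psi=0$ on $B_1$ and $\psi=1$ outside $B_{5/4}$. On the torus $\mathbb R^d/10\mathbb Z^d$, set $\sigma_0=\chi^k\sigma+\psi^kI$. Its pressure $p_0$ satisfies
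$$|\operatorname{div}\sigma_0|\le C_k\,p_0^{1-1/k}(1+p\mathbf 1_{B_2})^{1/k}.$$

Let $\sigma_t=e^{t\Delta}\sigma_0$ for $0<t\le1$. By convexity $A_t\in\mathcal A$. Also $p_t\ge ct^C$, with constants independent of $k$. Hölder's inequality gives, for $k$ large,
$$|\operatorname{div}\sigma_t|\le C_k\,p_t^{1-1/k}\,t^{-d/(2k)}\le Ct^{-1/4}p_t .$$
By (11), $F(t)=\int U(\sigma_t)$ satisfies $F'\ge-Ct^{-1/2}F$. So $F(t)\le CF(1)\le C$. Fatou's lemma concludes as $t\to0$. $\square$

**Proposition 2.5.** *There is $\eta_1>0$ such that, for every $z\in\Gamma$,*
$$\sum_{x_i\in B(z,\eta_1r(z))}\big(\ell_i/r(z)\big)^{d-2\theta}\le C\,\mathcal E(z)^{-\theta}.$$

**Proof.** Rescale so that $B(z,\eta_1r(z))=B_1$ and $f(0)=1$. Then $|\nabla W|\le C\eta_1$ on $B_6$. By Proposition 2.2(b), it suffices to prove
$$\sum_{x_i\in B_1}\min(\delta_i,1)^{d-2\theta}\le C\Big(\int_{B_1}D^2\Big)^{-\theta}.$$
We will fix $\varepsilon$ small and then $\Lambda$ large. If every generator in $B_1$ has $\delta_i\ge\varepsilon/\Lambda$, their number is bounded and the claim is clear. Assume otherwise.

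*Step 1: a smoothing scale.* Let
$$\rho(\xi)=\min_{x_j\in B_1}\big(\Lambda\delta_j+\varepsilon|\xi-x_j|\big).$$
This function is positive, $\varepsilon$-Lipschitz, and at most $8\varepsilon$ on $B_6$. If $j$ attains the minimum at $\zeta\in B_5$, then $\delta_j\le\rho(\zeta)/\Lambda$ and $B(\zeta,\rho(\zeta))\subset B(x_j,2\rho(\zeta)/\varepsilon)$. For $\eta_1$ small and $\Lambda$ large, Proposition 2.2(a) gives
$$\mathcal E(\zeta,\rho(\zeta))\le C\varepsilon^{-d-2}\Lambda^{-\gamma}\le\varepsilon.\tag{12}$$

*Step 2: the stress.* Define an integrable field $\Sigma$ of nonnegative symmetric matrices by
$$\int\Sigma:\Phi=\int\Big[D^2\operatorname{tr}\Phi(\xi)+2\int_0^1y\cdot\Phi(\xi-ty)y\,dt\Big]f .$$
By (4), $\int\Sigma:\nabla u=\int fD^2\,u\cdot\nabla W$ for $u\in C_c^1$. By mollification this extends to Lipschitz $u$ with compact support.

Let $k\ge0$ be a smooth radial probability density supported in $B_1$. Given $V\in C_c^\infty(B_4;\mathbb R^d)$, take $u(\xi)=\int k(v)V(\xi+\rho(\xi)v)\,dv$. Then
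$$\nabla u=\int k\,\nabla V\,dv+\Big(\int k\,(\nabla V)v\,dv\Big)\otimes\nabla\rho .$$
Since $k$ is radial, $\int k\,(v_j\partial_i-v_i\partial_j)V_j\,dv=0$. Hence
$$\int k\,(\nabla V)v\,dv=\int k\,\big[(\nabla V+\nabla V^{\mathsf T})v-v\operatorname{div}V\big]dv .$$
It follows that $\int\Sigma:\nabla u=\int\sigma:\nabla V$ for the *symmetric* field
$$\sigma(\zeta)=\int\frac{k(v)}{\rho(\xi)^d}\big[\Sigma+v\otimes w+w\otimes v-(v\cdot w)I\big]d\xi,$$
where $v=(\zeta-\xi)/\rho(\xi)$ and $w=\Sigma\nabla\rho$. Consequently
$$|\operatorname{div}\sigma(\zeta)|\le C\eta_1\int\rho(\xi)^{-d}k(v)fD^2\,d\xi .$$

*Step 3: application of Lemma 2.4.* In these integrals $\rho(\xi)=(1+O(\varepsilon))\rho(\zeta)$ and $|w|\le\varepsilon|\Sigma|$. Consider any sequence of grids and points $\zeta\in B_4$ with $\varepsilon\to0$. By (12), Lemma 2.3 applies to the balls $B(\zeta,\rho(\zeta))$, with $\omega=0$. Along a subsequence,
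$$\frac{\sigma(\zeta)}{f(\zeta)\rho(\zeta)^2\,\mathcal E(\zeta,\rho(\zeta))}\longrightarrow\int k\,(I+2s)\,d\nu .$$
The limit is a positive multiple of an element of $I+A(\mathcal K)$. So, for $\varepsilon$ small enough, $\sigma=p(I+A)$ with $A\in\mathcal A$ on $B_4$, uniformly in the grid.

Moreover $c\int\rho^{-d}kfD^2d\xi\le p(\zeta)\le C\rho(\zeta)^2$. The lower bound gives $|\operatorname{div}\sigma|\le p$ for $\eta_1$ small. By Fubini it also gives $\int_{B_2}p\ge c\int_{B_1}D^2$.

For $x_i\in B_1$, the sets $B_1\cap B(x_i,\delta_i)$ are disjoint and have volume at least $c\min(\delta_i,1)^d$. On each of them $p\le C\min(\delta_i,1)^2$. Lemma 2.4 completes the proof. $\square$

## 3 Spatial estimation of stable grids

Proposition 2.5 leaves open the possibility that most generators lie far in the tails. We now exclude it.

### 3.1 A priori bounds in the tails

**Lemma 3.1.** *There are $\varepsilon_1\in(0,\frac12)$, $L\ge2$ and $R_1$ with the following properties.*

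*(a) If $t\le\varepsilon_1r(z)$ and $\mathcal E(z,t)\le\varepsilon_1$, then $\mathcal E(z,2t)\le\frac12\mathcal E(z,t)$.*

*(b) If $|z|\ge R_1$ and $\mathcal E(z)\le\varepsilon_1$, then $z'=z-L\nabla W(z)/|\nabla W(z)|^2$ satisfies*
$$|W(z)-W(z')-L|\le1,\qquad\mathcal E(z')\le e^{-(L+1)/(d+2)}\,\mathcal E(z).$$

**Proof.** Consider any limit given by Lemma 2.3. Put $m(t)=\int_{B_t}e^{-\omega\cdot\xi}d\nu$ and $\kappa=\frac{4d+5}{4d+1}$, so that $I+2s\ge\kappa I$.

Take $u=\psi(|\xi|)\xi$ in (7), with $\psi$ nonincreasing and compactly supported. This gives
$$\kappa\int t\,|\psi'(t)|\,dm(t)\le\int(d+2+|\omega|t)\,\psi(t)\,dm(t)\le\int|\psi'(t)|\,(d+2+|\omega|t)\,m(t)\,dt .$$
As $\psi'\le0$ is arbitrary, Gronwall's lemma yields
$$m(t)\le e^{|\omega|}\,t^{(d+2)/\kappa}\,e^{|\omega|t/\kappa}\qquad(t\ge1).$$

If (a) failed for every $\varepsilon_1$, we would obtain a limit with $\omega=0$ and $\nu(\overline{B_2})\ge2^{d+1}$. This is impossible because $(d+2)/\kappa<d+1$.

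If $|\omega|=1$, then
$$\nu(B(-L\omega,2))\le e^{2-L}m(L+2)\le CL^{d+2}e^{-4L/(4d+5)}.$$
Since $4/(4d+5)>1/(d+2)$, we can fix $L$ so that this is less than $e^{-(L+1)/(d+2)}$. As $|z|\to\infty$ we have $r(z')/r(z)\to1$ and $W(z)-W(z')\to L$. A sequence of counterexamples to (b) with $|z|\to\infty$ and $\mathcal E(z)\to0$ would therefore contradict this bound. $\square$

This lemma only applies where the cells are small. The next one shows that such a place exists near every remote generator.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there are $L_\varepsilon$ and $R_\varepsilon$ with the following property. If $z\in\Gamma$ and $|z|\ge R_\varepsilon$, then some generator $x\in B(z,L_\varepsilon r(z))$ has $\delta(x)\le\varepsilon r(z)$.*

**Proof.** We choose $T>1$, then $L_\varepsilon$, then $R_\varepsilon$. Rescale so that $B(z,r(z))=B_1$; then $\omega=\nabla W(0)$ is a unit vector. Suppose that every generator in $B_{L_\varepsilon}$ has $\delta_i>\varepsilon$. For such a generator, stationarity gives
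$$\int_{C_i\cap\{|y|<T\}}y\cdot\omega=\int_{C_i\cap\{|y|<T\}}y\cdot\omega\,\Big(1-\frac f{f(x_i)}\Big)-\int_{C_i\cap\{|y|\ge T\}}y\cdot\omega\,\frac f{f(x_i)} .$$
By Lemma 2.1 the last integral is $O(1/T)$. As $|z|\to\infty$, the first integrand on the right tends uniformly to $y\cdot\omega\,(1-e^{-y\cdot\omega})\ge0$. Since $C_i\supset B(x_i,\varepsilon)$, the left side is at least $c\varepsilon^{d+2}$ when $T=T(\varepsilon)$ and $R_\varepsilon$ are large.

Let $\Psi=(T^2-D^2)_+$, so that $\partial_\omega\Psi=-2(y\cdot\omega)\mathbf 1_{\{|y|<T\}}$. Let $\chi$ be a $1$-Lipschitz cutoff equal to $1$ on $B_{t+T}$ and to $0$ outside $B_{t+T+1}$. Write $N(t)$ for the number of generators in $B_t$. Splitting the identity $-\int\chi\,\partial_\omega\Psi=\int\Psi\,\partial_\omega\chi$ over the cells gives
$$c\varepsilon^{d+2}N(t)\le C_T\big(N(t+2T+1)-N(t)\big),\qquad0<t\le L_\varepsilon .$$
So $N(t)\ge1$ grows exponentially, at a rate independent of $L_\varepsilon$. But separation gives $N(L_\varepsilon)\le(1+L_\varepsilon/\varepsilon)^d$. This is a contradiction for $L_\varepsilon$ large. $\square$

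**Proposition 3.3.** *Every $x\in\Gamma$ satisfies*
$$\mathcal E(x)\ge c\,G\,f(x)^{-1/(d+2)},\qquad\delta(x)\ge c\,r(x)\,\mathcal E(x).$$

**Proof.** Taking $u=\xi$ in (4) gives $\int D^2(\xi\cdot\nabla W)f=(d+2)G$. By (H), $\int|\xi|^2D^2f\le CG$. So a fixed ball carries half of the distortion, and Proposition 2.2(b) gives $\mathcal E(z)\ge cG$ for $|z|\le R_1$.

Now let $z$ be any point with $\mathcal E(z)\le\varepsilon_1$. Iterate Lemma 3.1(b) until the ball $B_{R_1}$ is reached. This happens after finitely many steps, since $W$ decreases by at least $1$ each time. We get
$$\mathcal E(z)\ge c\,G\,e^{W(z)/(d+2)}\qquad\text{whenever }\mathcal E(z)\le\varepsilon_1.\tag{13}$$

For the first claim, it remains to show that $Ge^{W(x)/(d+2)}\le C$ on $\Gamma$, as this covers the case $\mathcal E(x)>\varepsilon_1$. On a bounded set this is clear, because stationarity implies $G\le\int|\xi|^2f$. If $|x|$ is large, Lemma 3.2 and Proposition 2.2(a) provide a point $z\in B(x,Cr(x))$ with $\mathcal E(z)\le\varepsilon_1$. Then $|W(z)-W(x)|\le C$, and (13) applies.

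For the second claim, Proposition 2.2(a) gives a constant $\Lambda$ such that $\mathcal E(x,t)\le\varepsilon_1$ for $\Lambda\delta(x)\le t\le\varepsilon_1r(x)$. If this range is empty, the claim follows from $\mathcal E(x)\le C$. Otherwise iterate Lemma 3.1(a) across the range and apply Proposition 2.2(b). The result is $\mathcal E(x)\le C\delta(x)/r(x)$. $\square$

### 3.2 Proof of Theorem 2.1

By Vitali's lemma there is a subset $Z\subset\Gamma$ such that the balls $B(z,\eta_1r(z))$, $z\in Z$, cover $\Gamma$, while the concentric balls five times smaller are disjoint. For every $\beta>0$,
$$\sum_{z\in Z}f(z)^\beta\le C_\beta\int r^{-d}f^\beta\le C_\beta.\tag{14}$$

*(a) and (d).* Lemma 2.1 gives $m_i\le C\ell_i^d$. Propositions 2.5 and 3.3, with (14), then give
$$\sum_im_i^{1-2\theta/d}\le C\sum_{z\in Z}\mathcal E(z)^{-\theta}\le CG^{-\theta}.$$
By Jensen's inequality, $\frac{2\theta}dH(\Gamma)$ is at most the logarithm of the left side. This proves (a).

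If $d\le3$, then $\theta=d/2$ and the left side equals $N$. So $G\le CN^{-2/d}$. Since (2) implies $e_N^2\ge cN^{-2/d}$, (d) follows.

*(b).* By Proposition 3.3, the generators in $B(z,\eta_1r(z))$ are separated by at least $c\,r(z)Gf(z)^{-1/(d+2)}$, and $Gf(z)^{-1/(d+2)}\le C$. Their number is thus at most $CG^{-d}f(z)^{d/(d+2)}$. Summing with (14) gives $N\le CG^{-d}$.

*(c).* Proposition 3.3 and $\mathcal E(x_i)\le C$ give $f(x_i)\ge cG^{d+2}$. As $G\ge cN^{-2/d}$,
$$W(x_i)\le2(1+2/d)\log N+C .$$
Both upper bounds follow. With $\varrho=\max_i|x_i|$, we also have $G\ge\int(|\xi|-\varrho)_+^2f\ge ce^{-C\varrho^2}$. Together with (b), this gives the lower bound. $\square$

**Comments.** The optimal rate $N^{-2/d}$ is not proved here for $d\ge4$. The tail estimates hold in every dimension, so it would follow from Proposition 2.5 with $\theta=d/2$. The theorem applies to any stable limit of Lloyd's algorithm, whatever the initialization, but it does not assert that a given run has such a limit. The constants come partly from compactness and are not explicit.

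## 4 Appendix: the second variation and an integral inequality

**Lemma 4.1.** *Every local minimizer of $\mathcal G$ on $(\mathbb R^d)^N$, $N\ge2$, is a stable grid.*

**Proof.** If two components coincide, moving one of them slightly lowers $\mathcal G$ strictly, because $f>0$. So they are distinct. Let $q_j=|\xi-x_j-tv_j|^2$. Then
$$\mathcal G(x+tv)-\mathcal G(x)=-2t\sum_iv_i\cdot\int_{C_i}yf+t^2\sum_im_i|v_i|^2-\sum_i\int_{C_i}\big(q_i-\min_jq_j\big)f .$$
The last integrands are nonnegative, so the linear term must vanish. This is stationarity.

Consider a point at signed distance $\lambda$ from $F_{ij}$ in the direction $n$. There $q_i-q_j=4h\lambda-2tJ+O(|t\lambda|+t^2)$, where $J=(\xi-x_i)\cdot v_i-(\xi-x_j)\cdot v_j$ is evaluated on the facet. Integrating in $\lambda$, a compact piece $F$ of the relative interior of $F_{ij}$ contributes $t^2\int_FJ^2f/(2h)+o(t^2)$ to the last sum. Exhausting the facets gives (1). $\square$

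**Lemma 4.2.** *There are $\theta\in(0,d/2]$, with $\theta=d/2$ if $d\le3$, a neighbourhood $\mathcal A$ as in Section 2.4, and a smooth function $w>0$ on $\mathcal A$, such that $U(\sigma)=p^{-\theta}w(A)$ satisfies (11).*

**Proof.** Put
$$g=\nabla p/p,\quad Z_k=\partial_kA,\quad v_k=A:Z_k,\quad X=|A|^2,\quad b=\frac{\operatorname{div}\sigma}p=(I+A)g+\operatorname{div}A .$$
We have $U(\sigma+t\partial_k\sigma)=p^{-\theta}(1+tg_k)^{-\theta}w\big(A+\frac{tZ_k}{1+tg_k}\big)$. So the left integrand of (11) is $p^{-\theta}\mathcal Q$, with
$$\mathcal Q=\theta(\theta+1)w|g|^2-2(\theta+1)\sum_kg_k\,\nabla w:Z_k+\sum_k\nabla^2w(Z_k,Z_k).$$

*The case $d\ge4$.* Take $\mathcal A$ small enough that $I+A\ge cI$. Then $|g|^2\le C(|Z|^2+|b|^2)$. Let $w=\alpha-e^{\Lambda X}$ with $\alpha=2\max_{\mathcal A}e^{\Lambda X}$, and take $\theta\le1$ with $\theta(\theta+1)\alpha\le1$. Then
$$\mathcal Q=\theta(\theta+1)w|g|^2+e^{\Lambda X}\big(4(\theta+1)\Lambda\,g\cdot v-4\Lambda^2|v|^2-2\Lambda|Z|^2\big)\le e^{\Lambda X}\big(5|g|^2-2\Lambda|Z|^2\big).$$
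If $\Lambda$ was chosen large, this is at most $C|b|^2$.

*The case $d\le3$.* Take $\theta=d/2$ and
$$w=0.087-\tfrac12X-\tfrac12X^2-8X^3,$$
which is positive for $X\le1/8$. With $Y=2X+48X^2$,
$$\mathcal Q=\theta(\theta+1)w|g|^2+2(\theta+1)(1+Y)\,g\cdot v-(1+Y)|Z|^2-(4+192X)|v|^2 .$$
Since $|v|^2\le X|Z|^2$, we have $Y|Z|^2\ge(2+48X)|v|^2$. Introduce $M=p^{-\theta/2}A$, for which
$$p^\theta|\nabla M|^2=|Z|^2-\theta\,g\cdot v+\tfrac14\theta^2X|g|^2 .$$
Substituting and maximizing over $v$ gives $p^{-\theta}\mathcal Q\le p^{-\theta}\Phi_\theta(X)|g|^2-|\nabla M|^2$, where
$$\Phi_\theta(X)=\theta(\theta+1)w+\frac{\theta^2X}4+\frac{\big(1+\theta/2+(\theta+1)Y\big)^2}{6+240X}.$$

A traceless symmetric matrix has squared operator norm at most $\frac{d-1}d$ times its squared Hilbert–Schmidt norm. Plancherel's theorem therefore gives
$$\int|\nabla M|^2\ge\frac d{d-1}\int|\operatorname{div}M|^2=\frac d{d-1}\int p^{-\theta}\big|b-\big(I+(1+\tfrac\theta2)A\big)g\big|^2 .$$
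Let $-\lambda$ be the smallest eigenvalue of $A$. It now suffices to check that, on $A(\mathcal K)$,
$$\Phi_\theta(X)<\frac d{d-1}\big(1-(1+\tfrac\theta2)\lambda\big)_+^2.\tag{15}$$
Indeed, (15) then holds with a uniform margin on a small neighbourhood $\mathcal A$, and Young's inequality absorbs the terms containing $b$.

For $0\le X\le1/8$,
$$\Phi_1(X)\le\Phi_{3/2}(X)=\frac{5.02+87.925X+118.75X^2+570X^3+7200X^4}{6+240X}.$$
The numerator is convex and the denominator is affine and positive. So the maximum of $\Phi_{3/2}$ on any subinterval is attained at an endpoint. Its values at $0$, $0.03$, $0.04$ and $1/8$ are less than $0.837$, $0.590$, $0.563$ and $0.577$ respectively.

On $A(\mathcal K)$ we have $\lambda=\sqrt{X/2}$ if $d=2$. If $d=3$, then $s\ge\frac2{13}I$ gives $\lambda\le\min(\sqrt{2X/3},\frac{14}{65})$. This yields the following bounds.

| Range of $X$ | Left side of (15) | Right side, $d=3$ | Right side, $d=2$ |
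|---|---|---|---|
| $[0,\ 0.03]$ | $<0.837$ | $>0.849$ | $>1.3$ |
| $[0.03,\ 0.04]$ | $<0.590$ | $>0.765$ | $>1.2$ |
| $[0.04,\ 1/8]$ | $<0.577$ | $>0.582$ | $>0.78$ |

This proves (15). $\square$
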